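# Minimax Rates Need Width Superlinear in Depth: A Phase Transition at $L^{4/3}$ for Gradient Descent on Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Wang, Lei, Ying and Zhou recently proved that gradient descent (GD) and stochastic gradient descent (SGD) attain minimax-optimal rates on symmetrically initialized ReLU networks of depth $L$. Their step sizes do not depend on $L$, and their width $m$ grows like $L^{22}$ or $L^{26}$. The behavior of these networks at initialization suggests that $m\gg L$ should suffice. We prove that the exponent cannot be lowered below $4/3$. On a problem satisfying all of their assumptions, we find a phase transition in the second iterate at $m\asymp L^{4/3}$ and compute its exact scaling limit. A logarithmic factor below this width, training destroys the network within four steps, and the excess risk equals $1/2$ from then on. We also lower the sufficient exponent to $6$.

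**Keywords:** Deep ReLU networks, gradient descent methods, width lower bounds, neural tangent kernel, phase transition

## 1. Introduction

The neural tangent kernel (NTK) [10] reduces the training of a wide network to a kernel method. The optimal rates of kernel gradient methods [12] therefore transfer to networks that are wide enough. This was carried out for smooth two-layer networks in [13, 14].

For ReLU networks with $L$ layers, the convergence analysis of Xu and Zhu [16] needs a width exponential in $L$. Zhou et al. [1] obtained the minimax rate $n^{-2\beta/(2\beta+\gamma)}$ at polynomial width. They use a symmetric initialization, under which only the last layer contributes to the NTK. The kernel is then bounded by one at every depth, which permits step sizes independent of $L$.

**Motivation.** At initialization, the fluctuations of the activations and of the NTK are governed by the ratio $L/m$ [6, 7]. One may therefore suspect that the high powers of $L$ in [1] come entirely from the proof.

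> *Do the guarantees for GD and SGD remain true when the width is nearly linear in the depth?*

We show that they do not. The obstruction appears in the first step that moves the lower layers, so the NTK at initialization does not detect it.

| Work | Method | Width as a function of $L$ | Conclusion |
|---|---|---|---|
| [16] | one-pass SGD | exponential | convergence |
| [1] | GD / SGD | $\widetilde\Omega(L^{22})$ / $\widetilde\Omega(L^{26})$ | optimal rate |
| Theorem 6 | GD and SGD | $\widetilde\Omega(L^{6})$ | follows the kernel method |
| Theorem 4 | GD and SGD | $L\ll m\lesssim L^{4/3}/\log^{5/6}L$ | excess risk $1/2$ |

*Table 1: Dependence of the width on the depth, with the other parameters fixed.*

**Main contributions.**

- We determine the second iterate in a joint limit of depth and width. Its ratio to the kernel prediction is asymptotically $\exp(\frac54\chi+\frac5{16}\chi^2)$, where $\chi$ is an explicit multiple of $(L^4/m^3)^{1/5}$.
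- Slightly below the critical width, we prove that the whole first layer dies permanently. No sample size, stopping time or depth-independent step size repairs this.
- We prove that width $\widetilde\Omega(L^6)$ suffices for every distribution. The optimal exponent thus lies in $[4/3,6]$.

### 1.1. Technical Novelty

A Taylor expansion predicts that the second step changes the output by order $L^2/m$, which would put the transition at $m\asymp L^2$. This prediction is wrong, because changes of activation pattern damp the perturbation as it passes through the layers.

We follow two scalars through the updated network. The first, $\theta$, is essentially the angle between the old and new features. The second, $\alpha$, measures the alignment of the new features with the back-propagated gradient. Each layer receives an update of size $s\asymp\sqrt L/m$, and to leading order

$$\alpha\mapsto\alpha+s-\frac{\alpha\theta}{\pi},\qquad \theta^2\mapsto\theta^2+\alpha^2-\frac{2\theta^3}{3\pi}.$$

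The pair settles at $\theta\asymp s^{2/5}$ and $\alpha\asymp s^{3/5}$. At this equilibrium, the alignment raises the logarithm of the feature norm by at least a constant times $\alpha^2$ per layer. The total $L\alpha^2$ is of order one exactly when $m\asymp L^{4/3}$.

The depth here far exceeds $\sqrt m$, so errors of size $m^{-1/2}$ cannot be summed over the layers. We absorb them with an explicit Lyapunov function. A separate argument turns the explosion of the second iterate into permanent failure.

### 1.2. Other Related Work

Hanin and Nica [6], and later Seleznova and Kutyniok [15], computed moments of the NTK and of its first-order update when depth and width grow together. Closest to our calculation are Jelassi et al. [11], who derived an $L^{-3/2}$ learning-rate scale from the linearized feature update, and Chizat and Netrapalli [5], who studied the angle between that update and the backward pass. Those analyses are first order in the step size, whereas our exponent comes from the nonlinear response.

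Joint limits during training were studied for linear residual networks in [18]. The permanent deactivation of a scalar ReLU unit by a large step is analyzed in [9].

We use the Gaussian conditioning method of [3, 4], which also underlies [17]. The cubic contraction term above is known from signal propagation at initialization [8]. Our upper bound uses the sparse perturbation technique of Allen-Zhu, Li and Song [2].

## 2. Problem Formulation

We work in the setting of [1]. The samples $(x_i,y_i)_{i\le n}$ are drawn independently from a distribution $\rho$ with $x\in\mathbb R^d$, $\|x\|=1$ and $|y|\le1$. The excess risk of $f$ is $\frac12\|f-f_\rho\|_\rho^2$, where $f_\rho(x)=\mathbb E[y\mid x]$.

Let $L\ge2$, let $m$ be even, and put $\mu=\sqrt{2/m}$ and $\sigma(z)=\max\{z,0\}$. The network is

$$o^0=x,\qquad z^\ell=W^\ell o^{\ell-1},\qquad o^\ell=\mu\,\sigma(z^\ell),\qquad f_W(x)=a^\top o^L .$$

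The matrices $W^1(0),\dots,W^{L-1}(0)$ and $\bar W\in\mathbb R^{(m/2)\times m}$ have independent $\mathcal N(0,1)$ entries. The matrix $W^L(0)$ consists of two copies of $\bar W$. The two neurons sharing a row are called *twins*. They have opposite output weights $a_r\in\{\pm1\}$, which are not trained.

With $D^\ell=\operatorname{diag}(\mathbb I\{z^\ell_r\ge0\})$, back-propagation reads

$$b^L=a,\qquad \delta^\ell=\mu D^\ell b^\ell,\qquad b^{\ell-1}=(W^\ell)^\top\delta^\ell,\qquad \partial_\ell f_W=\delta^\ell(o^{\ell-1})^\top .$$

By homogeneity,

$$f_W(x)=\langle b^\ell,o^\ell\rangle=\langle\delta^\ell,z^\ell\rangle\quad\text{for every }\ell. \tag{1}$$

**Definition 1 (GD and SGD).** For a step size $\eta\in(0,1/5]$, let

$$W(k+1)=W(k)+\eta\sum_i c_{ki}\big(y_i-f_{W(k)}(x_i)\big)\,\partial f_{W(k)}(x_i).$$

For GD, $c_{ki}=1/n$. For SGD, $c_{ki}=\mathbb I\{i=i_k\}$ with $i_k$ uniform on $[n]$.

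The finite-width NTK is $K^m(x,x')=\langle\partial f_{W(0)}(x),\partial f_{W(0)}(x')\rangle$. Its limit is $K(x,x')=(1-\varphi_{L-1}/\pi)\cos\varphi_{L-1}$. Here $\varphi_0$ is the angle between $x$ and $x'$, and

$$\pi\cos\varphi_{\ell+1}=\sin\varphi_\ell+(\pi-\varphi_\ell)\cos\varphi_\ell .$$

The kernel iterates are $\bar f_0=0$ and $\bar f_{k+1}=\bar f_k+\eta\sum_ic_{ki}(y_i-\bar f_k(x_i))K_{x_i}$. Let $\mathbf L$ be the integral operator of $K$.

**Assumption 1 (Effective dimension).** $\operatorname{tr}(\mathbf L(\mathbf L+\lambda)^{-1})\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$, where $\gamma\in[0,1]$.

**Assumption 2 (Source condition).** $\|\mathbf L^{-\beta}f_\rho\|_\rho\le B$, where $\beta>0$.

## 3. Main Results

### 3.1. A Superlinear Lower Bound on the Width

Let $\rho_*$ be the point mass at $(x,1)$ for a unit vector $x$. Since $K(x,x)=1$, both assumptions hold for every $\beta$, $\gamma$ and $L$, with $B=c_\gamma=1$. GD and SGD coincide on $\rho_*$ and do not depend on $n$. The kernel method converges geometrically, with $\bar f_k(x)=1-(1-\eta)^k$.

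Write $f_k=f_{W(k)}(x)$. We consider the regime

$$\eta\in(0,1/5]\text{ fixed},\qquad L\to\infty,\qquad m/L\to\infty,\qquad m\le L^{3/2}. \tag{2}$$

"W.h.p." means with probability tending to one. We begin with the first step.

**Proposition 1.** Under (2), w.h.p.,

$$K^m(x,x)=1+o(1),\qquad f_1=\eta+o(1),\qquad \|\partial f_{W(1)}(x)\|^2=(1+o(1))\,\eta^2L^2/m .$$

Thus the linearized network learns $\rho_*$ throughout (2). The next theorem describes the second iterate of the actual network.

**Theorem 2 (Phase transition).** Under (2), w.h.p.,

$$\log\frac{f_2}{\bar f_2(x)}=(1+o(1))\Big(\frac54\chi+\frac5{16}\chi^2\Big)+o(1),\qquad \chi=\Big(\frac{16\pi^2}{3}\,\eta^6(1-\eta)^3\,\frac{L^4}{m^3}\Big)^{1/5}.$$

**Remark 1.** The ratio tends to $1$ if $m\gg L^{4/3}$ and to infinity if $m\ll L^{4/3}$. If $m/L^{4/3}$ has a positive finite limit, the ratio tends to an explicit constant larger than $1$. In the first case the second iterate agrees with the kernel method, although the tangent kernel at $W(1)$ diverges by Proposition 1.

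The network does not recover from a large overshoot.

**Proposition 3.** Under (2), the following holds w.h.p. If $f_2\ge m^3$, then every coordinate of $W^1(4)x$ is negative.

Together these results give the lower bound.

**Theorem 4 (Permanent failure).** Fix $\eta\in(0,1/5]$. Suppose that $L\to\infty$, $m/L\to\infty$ and

$$m\le\frac{\eta^2L^{4/3}}{3\log^{5/6}L}.$$

Then w.h.p., for all $n\ge1$ and all $T\ge4$, both GD and SGD on $\rho_*$ have excess risk exactly $1/2$.

**Corollary 5.** Let $\kappa<4/3$ and let $\Phi$ be any function. The risk bounds of [1, Theorems 5 and 10, Corollaries 6 and 11] cannot yield a rate tending to zero with $n$ under a width condition $m\ge\Phi(n,d,\eta,T,\delta)\,L^\kappa$, where $1-\delta$ is the confidence level.

### 3.2. A Smaller Sufficient Width

**Theorem 6.** There is an absolute constant $C$ with the following property. Let $\eta T\ge1$ and $\varepsilon,\delta\in(0,1)$, and suppose that

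$$m\ge CL^6(\eta T)^8\varepsilon^{-4}\log^2(mnd/\delta).$$

Fix any $\rho$ and any sample. With probability at least $1-\delta$ over the initialization, $\|f_{W(T)}-\bar f_T\|_\rho\le\varepsilon$ for GD and for every index sequence of SGD.

**Corollary 7.** Suppose that Assumptions 1 and 2 hold and $2\beta+\gamma>1$. Let $\eta\le1/5$ be constant, $T=\lceil n^{1/(2\beta+\gamma)}\rceil$, and $n$ sufficiently large. If

$$m\gtrsim L^6n^{\frac{4\beta+8}{2\beta+\gamma}}\log^2(mnd/\delta),$$

then GD has excess risk $O\big(n^{-\frac{2\beta}{2\beta+\gamma}}\log^4(n/\delta)\big)$ with probability at least $1-\delta$.

**Discussion with the existing work.** The same rate is obtained in [1, Corollary 6] under

$$m\gtrsim L^{14}\max\Big\{L^8d^3n^{\frac7{2\beta+\gamma}}\log^3(ndL/\delta),\ n^{\frac{6\beta+12}{2\beta+\gamma}}\Big\}.$$

On the negative side, the finite-width effects in [6, 7] require $L/m$ to stay bounded away from zero. Theorem 4 applies when $L/m\to0$, and it bounds the risk itself. We know of no earlier superlinear lower bound for these algorithms.

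## 4. Proofs of the Main Results

In Sections 4.1–4.4 we take $\rho=\rho_*$ and assume (2). Only $W^1x$ matters, so we may take $d=1$ and $x=1$. A subscript $k$ on $o,z,b,\delta,D$ refers to the iterate $W(k)$. The update is

$$W^\ell(k+1)=W^\ell(k)+\tau_k\,\delta^\ell_k(o_k^{\ell-1})^\top,\qquad \tau_k=\eta(1-f_k). \tag{3}$$

Constants may depend on $\eta$, and all estimates are uniform in $\ell$. Put $\epsilon=m^{-1/2}\log m$. Gaussian and Bernstein bounds at this scale fail with probability $e^{-c\log^2m}$, so they survive polynomially large union bounds. Also, w.h.p. $\|W^\ell(0)\|_{op}\le C\sqrt m$ for all $\ell$. The direction of a zero vector is chosen arbitrarily.

We repeatedly use the following *conditioning fact* and its transpose. If $G$ is a standard Gaussian matrix and $u$ is an independent unit vector, we may write $G=gu^\top+G'(I-uu^\top)$, where $g,G'$ are standard Gaussian and independent of each other and of $u$.

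### 4.1. Proof of Proposition 1

For $\ell<L$, define

$$q_\ell=\|o_0^\ell\|,\quad u_\ell=o_0^\ell/q_\ell,\quad P_\ell=I-u_\ell u_\ell^\top,\quad g^\ell=W^\ell(0)u_{\ell-1},\quad \nu_\ell=\mu\|\sigma(g^\ell)\| .$$

Put $g^L=\bar Wu_{L-1}$ and $q=q_{L-1}$. The $g^\ell$ are independent standard Gaussian vectors, $u_\ell=\mu\sigma(g^\ell)/\nu_\ell$, and $q_\ell=\nu_1\cdots\nu_\ell$.

The $\nu_\ell^2$ are independent, with mean $1$ and variance $5/m$. Since $L/m\to0$, Doob's maximal inequality gives $q_\ell=1+o(1)$ w.h.p. Bernstein's inequality gives $\nu_\ell=1+O(\epsilon)$.

**The last layer.** By symmetry, $f_0=0$ and $b_0^{L-1}=0$. Hence $K^m(x,x)=q^2\mu^2\operatorname{tr}D_0^L=1+o(1)$, and the first step changes only $W^L$.

After this step, a pair of twins with $g_r^L\ge0$ has preactivations $q(g_r^L\pm\eta\mu q)$. The other pairs stay inactive. Exactly one twin is active for the pairs in

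$$S=\{r:0\le g_r^L<\eta\mu q\},$$

and $|S|\asymp\sqrt m$ w.h.p. Each pair with both twins active contributes $2\eta\mu^2q^2$ to $f_1$, and there are $m/4+o(m)$ such pairs. The pairs in $S$ contribute $o(1)$ in total. Thus $f_1=\eta+o(1)$.

**The backward pass.** For $\ell<L$, write $\delta_1^\ell=B_\ell v_\ell$ with $B_\ell=\|\delta_1^\ell\|$. Put $B_L=\mu\sqrt{|S|}$ and $v_L=\mathbf 1_S/\sqrt{|S|}$, so that $W^L(0)^\top\delta_1^L=B_L\bar W^\top v_L$.

Condition on all the $g^\ell$ and apply the conditioning fact for $\ell=L,L-1,\dots,2$. This gives

$$W^\ell(0)=g^\ell u_{\ell-1}^\top+v_\ell(h^{\ell-1})^\top P_{\ell-1}+(I-v_\ell v_\ell^\top)\widetilde W^\ell P_{\ell-1}, \tag{4}$$

with $\bar W$ on the left when $\ell=L$. All the $g^\ell,h^\ell,\widetilde W^\ell$ are independent and standard Gaussian.

The conditioning is legitimate because $v_\ell$ depends only on the $g$'s and on $h^\ell,\dots,h^{L-1}$. Indeed, (1) and (4) at layer $\ell+1$ give

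$$\delta_1^\ell=\frac{\mu f_1}{q_\ell}u_\ell+B_{\ell+1}\hat h^\ell,\qquad \hat h^\ell=\mu D_0^\ell P_\ell h^\ell\perp u_\ell . \tag{5}$$

Therefore $B_\ell^2=\mu^2f_1^2/q_\ell^2+B_{\ell+1}^2\|\hat h^\ell\|^2$. The variables $\|\hat h^\ell\|^2$ are independent, with mean $1+O(1/m)$ and variance $O(1/m)$. By Doob's inequality, their products over all intervals of layers are $1+o(1)$ w.h.p. Solving the recursion yields, for $\ell<L$,

$$B_\ell=(1+o(1))\,\mu\eta\sqrt{N_\ell},\qquad \kappa_\ell:=\langle u_\ell,v_\ell\rangle=\frac{1+o(1)}{\sqrt{N_\ell}},\qquad N_\ell=L-\ell+\frac{|S|}{\eta^2}. \tag{6}$$

In particular $\kappa_\ell^2=O(m^{-1/2})$. We also have $\|\hat h^\ell\|=1+O(\epsilon)$ and $\mu\langle u_\ell,h^\ell\rangle=O(\epsilon)$. So (5) implies

$$\|v_\ell-\mu D_0^\ell(h^\ell+\kappa_\ell g^\ell)\|=O(\epsilon). \tag{7}$$

Finally, $|S|=o(L)$ and (6) give

$$\|\partial f_{W(1)}(x)\|^2=\sum_{\ell<L}B_\ell^2q_{\ell-1}^2+O(1)=(1+o(1))\,\eta^2L^2/m.\qquad\square$$

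### 4.2. Useful Lemmas

We now follow the forward pass at $W(2)$. Let $p_\ell=\langle u_\ell,o_2^\ell\rangle$. As long as $p_\ell>0$, write

$$o_2^\ell=p_\ell(u_\ell+w_\ell),\qquad w_\ell\perp u_\ell,$$

starting from $p_0=1$ and $w_0=0$. Let $\hat w_\ell\perp u_\ell$ be the direction of $w_\ell$. The state entering layer $\ell$ is

$$\theta_\ell=\|w_{\ell-1}\|,\qquad \alpha_\ell=\mu\langle h^{\ell-1},w_{\ell-1}\rangle+s_\ell,\qquad s_\ell=\mu\tau_1q_{\ell-1}B_\ell,$$

with $\theta_1=0$ and $\alpha_1=s_1$.

Put $\xi^\ell=\widetilde W^\ell\hat w_{\ell-1}$ for $\ell\ge2$, and let $\xi^1$ be an additional independent Gaussian vector. Conditioning in increasing order of $\ell$ shows that the $\xi^\ell$ are independent standard Gaussian vectors, independent of all the $g$'s and $h$'s. For $\ell<L$, (3) and (4) give the exact identity

$$\frac{z_2^\ell}{p_{\ell-1}}=g^\ell+\frac{\alpha_\ell}{\mu}v_\ell+\theta_\ell(I-v_\ell v_\ell^\top)\xi^\ell . \tag{8}$$

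Define the scales

$$s_*=\frac{2\eta^2(1-\eta)\sqrt L}{m},\qquad \theta_*=\Big(\frac{3\pi^3s_*^2}{2}\Big)^{1/5},\qquad \alpha_*=\frac{\pi s_*}{\theta_*}.$$

Then $\alpha_*^2=\frac2{3\pi}\theta_*^3$ and $\sqrt L\,\alpha_*=\chi$. Under (2) we have $m^{-4/15}\lesssim\theta_*\lesssim m^{-1/5}$. Together with (6), this gives

$$\epsilon=o(\theta_*^{3/2}),\qquad L\theta_*\to\infty,\qquad s_{\ell+1}/s_*=\sqrt{1-\ell/L}+o(1). \tag{9}$$

The first lemma describes one layer.

**Lemma 8.** Fix $M\ge1$. W.h.p., the following holds for every $\ell<L$ with $p_{\ell-1}>0$, $|\alpha_\ell|\le M\alpha_*$ and $\theta_\ell\le M\theta_*$. We have $p_\ell>0$ and

$$\alpha_{\ell+1}=\alpha_\ell+s_{\ell+1}-\frac{\alpha_\ell\theta_\ell}{\pi}+o(s_*),\qquad \theta_{\ell+1}^2=\theta_\ell^2+\alpha_\ell^2-\frac{2\theta_\ell^3}{3\pi}+o(\theta_*^3), \tag{10}$$

$$\log\frac{p_\ell}{q_\ell}-\log\frac{p_{\ell-1}}{q_{\ell-1}}=\alpha_\ell\kappa_\ell+\frac{\theta_\ell^3}{3\pi}+\mathsf M_\ell+o(\theta_*^3), \tag{11}$$

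where $\mathsf M_\ell=\nu_\ell^{-1}\mu\theta_\ell\langle(I-v_\ell v_\ell^\top)u_\ell,\xi^\ell\rangle$.

*Proof.* **A scalar calculation.** Let $g,h,\xi$ be independent $\mathcal N(0,1)$ variables. Fix deterministic parameters with $|\alpha|\le M\alpha_*$, $0\le\theta\le M\theta_*$ and $0\le\kappa\le Cm^{-1/4}$. Put

$$\zeta=\alpha\,\mathbb I\{g\ge0\}(h+\kappa g)+\theta\xi,\qquad \psi=\sigma(g+\zeta)-\sigma(g).$$

On $\{g\ge0\}$ we have $g+\zeta=cg-U$. Here $c=1+\alpha\kappa=1+o(1)$, and $U\sim\mathcal N(0,\varsigma^2)$ is independent of $g$, with $\varsigma=\sqrt{\theta^2+\alpha^2}=\theta+o(\theta_*)$. Gaussian integration by parts in $h$ gives

$$2\mathbb E[h\psi]=2\alpha\,\mathbb P(g\ge0,\ cg>U)=\alpha\Big(1-\frac{\arctan(\varsigma/c)}\pi\Big)=\alpha-\frac{\alpha\theta}\pi+o(s_*). \tag{12}$$

The Gaussian density satisfies $\phi(g)=\phi(0)+O(g^2)$, and $\phi(0)\,\mathbb E\sigma(U)^3=\varsigma^3/\pi$. Integrating over the interval of $g$ on which the sign changes gives, each up to $o(\theta_*^3)$,

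$$\mathbb E[\psi^2;\,g<0]=\frac{\theta^3}{3\pi},\qquad \mathbb E[\zeta^2-g^2;\,0\le cg<U]=\frac{2\theta^3}{3\pi},\qquad \mathbb E[g(U-cg);\,0\le cg<U]=\frac{\theta^3}{6\pi}.$$

On $\{g\ge0\}$ we have $\psi^2=\zeta^2-(\zeta^2-g^2)\mathbb I\{cg<U\}$. Moreover $2\mathbb E[\zeta^2;\,g\ge0]=\theta^2+\alpha^2+\alpha^2\kappa^2$. Therefore

$$2\mathbb E\psi^2=\theta^2+\alpha^2-\frac{2\theta^3}{3\pi}+o(\theta_*^3),\qquad 2\mathbb E[\sigma(g)\sigma(-g-\zeta)]=\frac{\theta^3}{3\pi}+o(\theta_*^3). \tag{13}$$

**Uniform concentration.** Define vectors $\zeta,\psi\in\mathbb R^m$ coordinatewise from $(g^\ell,h^\ell,\xi^\ell)$, and drop the layer index. We have $|\psi_r|\le|\zeta_r|$ and $\sigma(g_r)\sigma(-g_r-\zeta_r)\le\zeta_r^2$. By Bernstein's inequality, the averages

$$\mu^2\langle h,\psi\rangle,\qquad \mu^2\|\psi\|^2,\qquad \mu^2\langle\sigma(g),\sigma(-g-\zeta)\rangle$$

differ from their means by $O(\epsilon\theta_*)$, $O(\epsilon\theta_*^2)$ and $O(\epsilon\theta_*^2)$, respectively. By (9), these errors are absorbed in (12) and (13).

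The averages are $O(1)$-Lipschitz in $(\alpha,\theta,\kappa)$ when $\|g\|,\|h\|,\|\xi\|\le2\sqrt m$. A union bound over an $m^{-2}$-grid makes the estimates uniform in the parameters and in $\ell$. We may therefore substitute the random values $(\alpha_\ell,\theta_\ell,\kappa_\ell)$.

**The actual layer.** W.h.p. $|\langle v,\xi\rangle|\le\log m$ in every layer. By (7), the right side of (8) then equals $g+\zeta+e$ with $\mu\|e\|=O(\epsilon\theta_*)$.

Replacing $\zeta$ by $\zeta+e$ changes the three averages only by errors of the orders above. This follows from Cauchy–Schwarz. For the third average, note that its $r$-th summand changes by at most $(|\zeta_r|+|e_r|)|e_r|$.

Put $Y=\mu(\sigma(g+\zeta+e)-\sigma(g))$ and $G=\langle u,Y\rangle/\nu$. Then

$$\frac{p_\ell}{p_{\ell-1}}=\nu(1+G),\qquad w_\ell=\frac{Y-\nu Gu}{\nu(1+G)}.$$

The vector $u$ is supported on $\{g_r\ge0\}$, and $\sigma(z)=z+\sigma(-z)$. Hence (8) gives

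$$G=\frac{\alpha\kappa}{\nu}+\mathsf M_\ell+\frac{\mu^2}{\nu^2}\langle\sigma(g),\sigma(-g-\zeta-e)\rangle=\alpha\kappa+\mathsf M_\ell+\frac{\theta^3}{3\pi}+o(\theta_*^3).$$

W.h.p. $\mathsf M_\ell=O(\epsilon\theta_*)$, so $G=o(\theta_*^{3/2})$. This proves $p_\ell>0$ and (11).

Finally, $\nu(1+G)=1+o(\theta_*)$, and

$$\|Y-\nu Gu\|^2=\|Y\|^2+o(\theta_*^3),\qquad \mu\langle h,Y-\nu Gu\rangle=\mu\langle h,Y\rangle+o(s_*).$$

So (10) follows from (12) and (13). $\square$

The second lemma shows that the state follows a slowly moving equilibrium. Put

$$X_\ell=\alpha_\ell/\alpha_*,\qquad \Theta_\ell=\theta_\ell/\theta_*,\qquad \lambda_\ell=(1-\ell/L)^{1/5}.$$

**Lemma 9.** There is an absolute constant $M$ such that w.h.p. $p_{\ell-1}>0$ and $|X_\ell|,\Theta_\ell\le M$ for all $\ell\le L$. For each fixed $t_0\in(0,1/2)$, uniformly over $t_0L\le\ell\le(1-t_0)L$,

$$X_\ell=\lambda_\ell^{3/2}+o(1),\qquad \Theta_\ell=\lambda_\ell+o(1).$$

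*Proof.* Put $\Delta=\theta_*/\pi$. While $|X_\ell|,\Theta_\ell\le M$, equations (9) and (10) read

$$X_{\ell+1}=X_\ell+\Delta\big(\lambda_\ell^{5/2}-X_\ell\Theta_\ell+o(1)\big),\qquad \Theta_{\ell+1}^2=\Theta_\ell^2+\tfrac23\Delta\big(X_\ell^2-\Theta_\ell^3+o(1)\big).$$

For $\lambda\in(0,1]$ and $\Theta\ge0$, define

$$V_\lambda=\tfrac12(X-\lambda^{3/2})^2+(\Theta-\lambda)^2\big(\Theta+\tfrac\lambda2\big),$$

$$Q_\lambda=\lambda\Big(X-\tfrac{\sqrt\lambda}2(\Theta+\lambda)\Big)^2+(\Theta-\lambda)^2\big(\Theta^2+\lambda\Theta+\tfrac34\lambda^2\big).$$

Both functions are nonnegative and vanish only at $(\lambda^{3/2},\lambda)$. As a function of $(X,\Theta^2)$, $V_\lambda$ is continuously differentiable, with gradient $(X-\lambda^{3/2},\frac32(\Theta-\lambda))$. Expanding both sides verifies that

$$(X-\lambda^{3/2})(\lambda^{5/2}-X\Theta)+(\Theta-\lambda)(X^2-\Theta^3)=-Q_\lambda .$$

For fixed $\lambda$, one layer therefore changes $V_\lambda$ by

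$$\Delta\big[-Q_\lambda+(X_\ell-\lambda^{3/2})(\lambda_\ell^{5/2}-\lambda^{5/2})+o(1)\big]. \tag{14}$$

**Boundedness.** Take $\lambda=1$. Since $Q_1-|X-1|\to\infty$ as $|X|+\Theta\to\infty$, there is an absolute $V^*\ge2$ such that $Q_1-|X-1|\ge1$ whenever $V_1\ge V^*$. Choose $M$ so that $V_1\le V^*+1$ implies $|X|,\Theta\le M$.

Initially $V_1=1+o(1)$. By (14), it decreases whenever it lies in $[V^*,V^*+1]$, and it changes by $O(\Delta)$ below that range. By induction it never exceeds $V^*+1$.

**Convergence.** Take $\lambda=\lambda_\ell$ with $\ell\le(1-t_0)L$. Then $\lambda_\ell\ge t_0^{1/5}$ and $\lambda_{\ell+1}-\lambda_\ell=O(1/L)=o(\Delta)$. So $V_{\lambda_\ell}(X_\ell,\Theta_\ell)$ has increments $\Delta(-Q_{\lambda_\ell}+o(1))$.

Fix $\varepsilon>0$. By compactness, these increments are at most $-c\Delta$ whenever $V_{\lambda_\ell}\ge\varepsilon$, for some $c=c(\varepsilon,t_0)>0$. After $O(1/\Delta)=o(L)$ layers, $V_{\lambda_\ell}$ therefore stays below $2\varepsilon$. Since $\varepsilon$ is arbitrary, the claim follows. $\square$

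### 4.3. Proof of Theorem 2

We sum (11) over $\ell<L$. Given the $g$'s and $h$'s, the variables $\mathsf M_\ell\mathbb I\{\theta_\ell\le1\}$ are martingale differences with total variance $O(L/m)$. Hence $\sum_\ell\mathsf M_\ell=o(1)$ w.h.p.

By (6), $\kappa_\ell\le2(L-\ell)^{-1/2}$. Lemma 9 and dominated convergence give

$$\sum_\ell\alpha_\ell\kappa_\ell=(1+o(1))\sqrt L\,\alpha_*\int_0^1t^{\frac3{10}-\frac12}\,dt,\qquad \sum_\ell\frac{\theta_\ell^3}{3\pi}=(1+o(1))\frac{L\alpha_*^2}{2}\int_0^1t^{3/5}\,dt .$$

The remaining errors sum to $o(L\theta_*^3)=o(\chi^2)$. Therefore

$$\log p_{L-1}=(1+o(1))\big(\tfrac54\chi+\tfrac5{16}\chi^2\big)+o(1).$$

It remains to pass through the last layer. A pair with $g_r^L<0$ has never been updated and contributes zero. A pair with $g_r^L\ge0$ contributes between $0$ and $2\mu^2q(\tau_0+\tau_1)p_{L-1}$ to $f_2$. If also $r\notin S$, then (4) shows that its preactivations are

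$$p_{L-1}\big(g_r^L+\theta_L\xi_r^L\pm\mu q(\tau_0+\tau_1)\big). \tag{15}$$

Since $\theta_L=O(\theta_*)$, both twins are active for $m/4+o(m)$ of these pairs, and each such pair attains the upper value. Thus

$$f_2=(1+o(1))(\tau_0+\tau_1)\,p_{L-1}=(1+o(1))(2\eta-\eta^2)\,p_{L-1}.$$

As $\bar f_2(x)=2\eta-\eta^2$, the theorem follows. $\square$

### 4.4. Proofs of Proposition 3, Theorem 4 and Corollary 5

Let $\hat\delta^\ell=\delta_2^\ell/\|\delta_2^\ell\|$, which is defined by (1) because $f_2\ne0$. Let $\hat o^\ell=o_2^\ell/\|o_2^\ell\|$ for $\ell<L$, and put $\hat o^L=-a/\sqrt m$. By (3) and (6), w.h.p. $\|W^\ell(2)\|_{op}\le C\sqrt m$ for all $\ell$.

The next lemma shows that every layer has many active neurons with a negative back-propagated signal.

**Lemma 10.** There is a constant $c_0>0$ such that w.h.p.:

(a) $\langle\hat o^\ell,\sigma(-\hat\delta^\ell)\rangle\ge c_0$ for all $1\le\ell\le L$.

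(b) $|z^1_{2,r}|\ge m^{-3}$ for all $r$ with $g_r^1\ge0$.

*Proof.* **Part (b).** Condition on all the $g$'s and on $h^2,\dots,h^{L-1}$. By (5), the coordinate $z_{2,r}^1=g_r^1+\tau_1\delta_{1,r}^1$ is Gaussian with standard deviation $\tau_1B_2\mu(1-u_{1,r}^2)^{1/2}$. W.h.p. this is at least $1/m$ for every $r$ with $g_r^1\ge0$. A union bound proves (b).

**Part (a) for $\ell=L$.** We have $\hat\delta^L=D_2^La/\|D_2^La\|$, and at least $m/4-o(m)$ active neurons have $a_r=-1$. So the inner product is at least $1/5$.

**Some pair has exactly one active twin at $W(2)$.** Fix $\theta\in[0,1/4]$ and independent standard Gaussians $g,\xi$. With probability at least $c\mu$, we have $g+\theta\xi\in[1.2\eta\mu,1.5\eta\mu]$. Given such a value, $g$ has median $(g+\theta\xi)/(1+\theta^2)\ge1.1\eta\mu$.

Thus, except with probability $e^{-c\sqrt m}$, some pair satisfies $g_r^L\ge1.1\eta\mu$ and $|g_r^L+\theta\xi_r^L|\le1.5\eta\mu$. A union bound over an $m^{-1}$-grid extends this to $\theta=\theta_L$, with $1.6$ in place of $1.5$. Since $q(\tau_0+\tau_1)\ge1.7\eta$ w.h.p., (15) shows that this pair has exactly one active twin.

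**Part (a) for $\ell<L$.** Put $\bar\delta=\delta_2^{\ell+1}$ if $\ell+1<L$. If $\ell+1=L$, let $\bar\delta\in\mathbb R^{m/2}$ be the sum of $\delta_2^L$ over twins, so that $\|\bar\delta\|\ge\mu$ by the previous step. In both cases

$$\|b_2^\ell\|\le C\sqrt m\,\|\bar\delta\|.$$

For the last layer, this uses $\|W^L(2)-W^L(0)\|_{op}=O(1)$ and $\|\delta_2^L\|\le\sqrt2$.

The first two updates of $W^{\ell+1}$ affect only the component of $b_2^\ell$ along $u_\ell$. Given all the $g$'s, $h$'s and $\xi$'s, apply the conditioning fact once more to the matrices $\widetilde W^{\ell+1}$, from the top layer down. By (4),

$$\frac{b_2^\ell}{\|\bar\delta\|}=c_1u_\ell+t_1h^\ell+t_2(\omega^\ell+c_2\hat w_\ell),\qquad t_1^2+t_2^2=1,\quad t_2\ge0.$$

Here $t_1=\langle v_{\ell+1},\bar\delta\rangle/\|\bar\delta\|$, and $\omega^\ell$ is standard Gaussian and independent of the $g$'s, $h$'s and $\xi$'s. The random coefficients satisfy $|c_2|\le\|\xi^{\ell+1}\|+\|\omega^\ell\|\le4\sqrt m$, and consequently $|c_1|\le C\sqrt m$.

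If $g_r^\ell\in[1,2]$, then $|c_1u_{\ell,r}|\le C'$. Put $R=C'+1$. For each sign, w.h.p. at least $2cm$ coordinates satisfy $g_r^\ell\in[1,2]$ and $\pm h_r^\ell\ge R$, where $c>0$ depends on $R$. At least $cm$ of them also satisfy $|\hat w_{\ell,r}|\le(cm)^{-1/2}$, because $\hat w_\ell$ is a unit vector. By independence, a fixed positive fraction of those satisfy $\omega_r^\ell\le-R-4c^{-1/2}$. All failure probabilities here are $e^{-\Omega(m)}$.

Choose the sign opposite to that of $t_1$. On the resulting $\Omega(m)$ coordinates,

$$\frac{b_{2,r}^\ell}{\|\bar\delta\|}\le C'-R(|t_1|+t_2)\le-1,\qquad \hat o_r^\ell=\frac{u_{\ell,r}+\theta_{\ell+1}\hat w_{\ell,r}}{(1+\theta_{\ell+1}^2)^{1/2}}\ge\frac\mu2 .$$

These neurons are active, so $\hat\delta_r^\ell\le-1/(C\sqrt m)$. Summing over them proves (a). $\square$

*Proof of Proposition 3.* We work on the event of Lemma 10 and assume $f_2\ge m^3$. The rest of the argument is deterministic.

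By (1), $f_2\le C\sqrt m\,\|\delta_2^\ell\|\|o_2^{\ell-1}\|$. Hence $\Gamma_\ell:=|\tau_2|\,\|\delta_2^\ell\|\|o_2^{\ell-1}\|\gtrsim m^{11/2}$. Since $\tau_2<0$,

$$W^\ell(3)=\Gamma_\ell\big(-\hat\delta^\ell(\hat o^{\ell-1})^\top+E_\ell\big),\qquad \|E_\ell\|_{op}=O(m^{-5}). \tag{16}$$

**Forward pass at $W(3)$.** Suppose that $\langle\hat o^{\ell-1},o_3^{\ell-1}\rangle\ge\frac{c_0}2\|o_3^{\ell-1}\|>0$, which holds for $\ell=1$. Then (16) gives, with the error measured in Euclidean norm,

$$z_3^\ell=A_\ell\big(-\hat\delta^\ell+O(m^{-5})\big),\qquad A_\ell=\Gamma_\ell\langle\hat o^{\ell-1},o_3^{\ell-1}\rangle>0. \tag{17}$$

By Lemma 10(a), the supposition then holds at the next layer. So (17) holds for all $\ell$ with the same constant. It also follows that $A_{\ell+1}\gtrsim\Gamma_{\ell+1}\mu A_\ell\gtrsim m^5A_\ell$, and that

$$-f_3=\sqrt m\,\langle\hat o^L,o_3^L\rangle\gtrsim A_L\gtrsim m^5A_1 . \tag{18}$$

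**Backward pass at $W(3)$.** We claim that $b_3^\ell=A'_\ell(-\hat o^\ell+O(m^{-5}))$ with $A'_\ell>0$. This holds for $\ell=L$. Assume it at layer $\ell$. By (17), $-D_3^\ell\hat\delta^\ell=\sigma(-\hat\delta^\ell)+O(m^{-5})$. Hence

$$\langle\hat\delta^\ell,\delta_3^\ell\rangle\ge\tfrac{c_0}2\mu A'_\ell,\qquad \|\delta_3^\ell\|\le2\mu A'_\ell .$$

Now (16) gives the claim at layer $\ell-1$, again with a constant independent of $\ell$.

**The first layer.** A first-layer neuron with negative preactivation is never updated again. So if $z^1_{3,r}<0$, then $z^1_{4,r}<0$.

If $z^1_{3,r}\ge0$, the neuron was active at all earlier steps, and Lemma 10(b) gives $\hat o^1_r\gtrsim m^{-7/2}$. By (1), $|f_3|\le2\mu A_1'A_1$. Also $\tau_3\ge\eta|f_3|$. Therefore

$$z^1_{4,r}=z^1_{3,r}+\tau_3\,\mu\,b^1_{3,r}\le2A_1-c\,m^{-7/2}f_3^2/A_1,$$

which is negative by (18). $\square$

*Proof of Theorem 4.* The hypotheses imply (2) and $m\le L^{4/3}$. They also give

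$$\chi^5\ge\tfrac{16\pi^2}3\big(\tfrac45\big)^3\cdot27\log^{5/2}L,$$

so $\chi^2\ge13.9\log L\ge10\log m$. By Theorem 2, $f_2\ge m^3$ w.h.p.

By Proposition 3, $D_4^1=0$ and $o_4^\ell=0$ for all $\ell\ge1$. Every gradient then vanishes. Hence $W(T)=W(4)$ and $f_T=0$ for all $T\ge4$, while $f_{\rho_*}(x)=1$. $\square$

*Proof of Corollary 5.* The step sizes and stopping times in [1] do not depend on $L$. They satisfy $\eta\le1/5$ and $\eta T\ge1$, so $T\ge5$. Fix $n$ so large that the proposed rate is below $1/2$. Take even $m\sim L^{\kappa'}$ with $\max\{1,\kappa\}<\kappa'<4/3$. For large $L$ the width condition holds, but the excess risk on $\rho_*$ is $1/2$ w.h.p. by Theorem 4. $\square$

### 4.5. Proofs of Theorem 6 and Corollary 7

In this subsection $\rho$ is arbitrary and all constants are absolute. For an input $x$ and $2\le j\le\ell\le L$, let

$$J^{\ell,j}=\mu W^\ell(0)D_0^{\ell-1}\,\mu W^{\ell-1}(0)\cdots D_0^j\,\mu W^j(0).$$

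**Lemma 11** ([2, Lemma 7.3], for one input). Let $m\ge CL\log L$ and $1\le N\le cm/(L\log m)$. With probability at least $1-e^{-cm/L}-e^{-cN\log m}$, the following holds for all $j\le\ell$ and all unit vectors $u,v$. The quantity $|u^\top J^{\ell,j}v|$ is at most:

- $C\sqrt L$ in general;
- $C$ if one of $u,v$ is $N$-sparse;
- $C\sqrt{N\log m/m}$ if both are $N$-sparse.

The case $\ell=L$ follows by viewing $\bar W$ as half of a square Gaussian matrix.

*Proof of Theorem 6.* Put

$$t=\eta T,\quad p=\frac{C_1Lt}{\sqrt m},\quad N=\lceil pm\rceil,\quad R=C_2t\sqrt p,\quad H=C_3\big(L+\log(mnd/\delta)\big).$$

We choose $C_2$, $C_1$, $C_3$ and the constant of the theorem sufficiently large, in this order. In particular, $L^2p\log m$ is as small as needed.

**Good inputs.** Call $x$ *good* if the conclusion of Lemma 11 holds and

1. $\|o_0^\ell\|\in[\frac12,2]$ for all $\ell<L$;
2. each $z_0^\ell$ has at most $N/4$ coordinates in $[-p/16,p/16]$;
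3. $|K^m(x,x_i)-K(x,x_i)|\le C(L^2H/m)^{1/4}$ for all $i$.

A fixed input fails to be good with probability at most $CnLe^{-H}$. Indeed, by Bernstein's inequality each layer changes logarithms of norms by $O(\sqrt{H/m})$. It also maps cosines as in the definition of $K$, up to the same error. This map is $1$-Lipschitz and $\arccos$ is $\frac12$-Hölder, which gives properties 1 and 3. Property 2 is a Chernoff bound. From now on, assume that all training inputs are good.

**Perturbed products.** At a good input, replace each $D_0^j$ in $J$ by $D_0^j+E^j$, where $E^j$ is diagonal with at most $N$ nonzero entries, all in $[-1,1]$. Call the result $\widetilde J$, and expand it in the $E^j$.

There are at most $L^k$ terms with $k\ge1$ such factors. By Lemma 11, each has norm at most $C^2(C\sqrt{p\log m})^{k-1}$. Multiplying on the left by an $N$-sparse vector gains another factor $\sqrt{p\log m}$. Summing the geometric series gives

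$$\|\widetilde J\|_{op}\le CL,\qquad \|u^\top\widetilde J\|\le C\|u\|\quad\text{for $N$-sparse }u. \tag{19}$$

**Forward pass.** Write $U^\ell=W^\ell-W^\ell(0)$. Let $\mathcal R$ be the set of $W$ such that $\|U^\ell\|_{op}\le R$ for $\ell<L$ and every row of $U^L$ has norm at most $9t\mu$.

For $W\in\mathcal R$ and good $x$, we show by induction that each layer has at most $N$ sign changes, and that $\|o^\ell-o_0^\ell\|\le p$ for $\ell<L$. We have $\sigma(z^j)-\sigma(z_0^j)=(D_0^j+E^j)(z^j-z_0^j)$, with $E^j$ supported on the sign changes. Therefore

$$z^\ell-z_0^\ell=U^\ell o^{\ell-1}+\sum_{j<\ell}\widetilde J^{\ell,j+1}U^jo^{j-1}.$$

For $\ell<L$, (19) bounds this vector by $CL^2R$, and its restriction to any $N$ coordinates by $CLR$. If $N/4$ coordinates exceeded $p/32$ in modulus, we would get $p\sqrt m\le CC_2Lt$. This is false for large $C_1$. Together with property 2, there are at most $N/2$ sign changes. Moreover

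$$\|o^\ell-o_0^\ell\|\le C\mu L^2R\le Lp^{3/2}\le p.$$

For $\ell=L$, the same argument applies to the sum, and the entries of $U^Lo^{L-1}$ have modulus at most $27t\mu<p/32$. So outside $N/2$ coordinates, both $z^L$ and $W^L(0)o^{L-1}$ have the signs of $z_0^L$.

**Backward pass.** Symmetry gives $W^L(0)^\top D_0^La=0$. Hence

$$b^{L-1}=\mu W^L(0)^\top(D^L-D_0^L)a+\mu(U^L)^\top D^La .$$

The vector $(D^L-D_0^L)a$ is $N$-sparse, and the second term has norm at most $18t$. By (19),

$$\|b^\ell\|\le C\sqrt N+CLt+CL\mu R\sum_{\ell<j<L}\|b^j\|.$$

Since $Lt\le\sqrt N$ and $CL^2\mu R\le\frac12$, we get $\|b^\ell\|\le C\sqrt N$. Thus $\|\partial_\ell f_W(x)\|\le C\sqrt p$ for $\ell<L$, with $C$ independent of $C_2$.

**The trajectory.** Let $\tau_{ki}=\eta c_{ki}(y_i-f_{W(k)}(x_i))$ and $r_{ki}=y_i-\bar f_k(x_i)$. The kernel iteration satisfies

$$\|\bar f_{k+1}\|_K^2\le\|\bar f_k\|_K^2+\eta-\eta(1-\eta)\sum_ic_{ki}r_{ki}^2 .$$

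Hence $\|\bar f_T\|_K^2\le t$ and $\eta\sum_{k<T}\sum_ic_{ki}|r_{ki}|\le2t$.

Suppose that $W(0),\dots,W(k)\in\mathcal R$ and $\sum_{j<k}\sum_i|\tau_{ji}|\le3t$. Since $a^\top\sigma(W^L(0)o)=0$ for every $o$, we can write

$$f_{W(k)}(x)=\mu\,a^\top D'U^Lo^{L-1},$$

where $D'$ is diagonal with entries in $[0,1]$. At a good input, $D'$ agrees with $D_0^L$ outside $N$ coordinates. Inserting the updates that make up $U^L$ gives

$$f_{W(k)}(x)=\sum_{j<k}\sum_i\tau_{ji}\big(K^m(x_i,x)+O(p)\big).$$

Put $F_k=\sum_{j<k}\sum_i\tau_{ji}K_{x_i}$. At good inputs,

$$|f_{W(k)}-F_k|\le\varepsilon':=Ct\big(p+(L^2H/m)^{1/4}\big),$$

and the same holds at all earlier times. The operator $I-\eta\sum_ic_{ji}K_{x_i}\otimes K_{x_i}$ is a contraction, so

$$\|F_{j+1}-\bar f_{j+1}\|_K\le\|F_j-\bar f_j\|_K+\eta\varepsilon'.$$

Therefore $|f_{W(j)}-\bar f_j|\le2t\varepsilon'\le\varepsilon/2$ at good inputs, for all $j\le k$.

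For $k<T$, it follows that $\sum_{j\le k}\sum_i|\tau_{ji}|\le3t$. Each lower layer has then moved by at most $3Ct\sqrt p\le R$, and each last-layer row by at most $9t\mu$. So $W(k+1)\in\mathcal R$, which closes the induction.

**The remaining inputs.** Except with probability $CLe^{-m}$, operator norm bounds give $|f_{W(T)}-\bar f_T|\le C^L\sqrt{md}$ everywhere. By Markov's inequality, except with probability $\delta/2$, the inputs that are not good have mass at most $CnLe^{-H}/\delta$. For large $C_3$ they contribute at most $\varepsilon^2/2$ to $\|f_{W(T)}-\bar f_T\|_\rho^2$, and the failure probabilities sum to at most $\delta$. None of these events depends on the SGD indices. $\square$

*Proof of Corollary 7.* By [1, Proposition 4], which rests on [12], kernel GD with these parameters satisfies

$$\|\bar f_T-f_\rho\|_\rho^2\lesssim n^{-\frac{2\beta}{2\beta+\gamma}}\log^4(n/\delta)$$

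with probability at least $1-\delta/2$. Apply Theorem 6 with $\varepsilon=n^{-\beta/(2\beta+\gamma)}$ and failure probability $\delta/2$. $\square$

## 5. Conclusion

With symmetric initialization and a step size independent of the depth, optimal generalization over the class of Assumptions 1 and 2 requires width superlinear in the depth. The obstruction is a nonlinear growth of the hidden features, which sets in at $m\asymp L^{4/3}$.

The exponent $4/3$ is exact for the second iterate on our example. We have not proved that it suffices for later iterates or other distributions, so the optimal exponent for the full guarantee remains open within $[4/3,6]$. Step sizes that decrease with $L$ and non-symmetric initialization are not covered by our lower bound.
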